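\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\un}{{\mathbf 1}}
\newcommand{\ii}{{\mathrm i}}

\begin{document}

\title{Extreme values and the volume under a sample boundary:\\
the minimax exponent for an unknown H\"older density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Girard and Jacob~\cite{ESAIM,GJ} reduce the bias of an extreme value
estimate of a sample boundary by a correction designed for uniformly
distributed points. We determine how much of this bias can be removed when
the density is unknown, the target being the volume under the boundary or a
fixed weighted average of its height. The boundary is an $\alpha$-H\"older
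function of $d$ variables, $0<\alpha\le1$. The density is bounded away from
zero on its support, and is H\"older with known exponents $\beta$ vertically
and $\alpha\beta$ horizontally. We find the exact exponent of the minimax rate
for every $\beta>0$. It is that of the uniform case if and only if
$\beta\ge d/(2\alpha)$. Below this value it passes through infinitely many
regimes.
\end{abstract}

\section{Introduction and main results}

The problem of recovering a frontier from points drawn below it goes back to
Geffroy~\cite{G64}. Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent points
with density proportional to $g\un_D$, where
\[
D=\{(x,y):\ x\in[0,1]^d,\ 0\le y\le f(x)\}.
\]
Both $f$ and $g$ are unknown. Given a Lipschitz function $K\not\equiv0$ on
$[0,1]^d$, we wish to estimate
\[
\theta(f)=\int K(x)f(x)\,dx.
\]
This is the volume of $D$ when $K=1$, and the smoothed frontier when $K$ is a
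kernel with a fixed bandwidth.

The highest points of the sample fall short of the frontier, and the difficulty
lies in estimating the gap. For constant $g$, Girard and Jacob~\cite{ESAIM} add
an estimate of its mean to each extreme value of a Poisson process.
In~\cite{GJ} they carry their result over to a sample, by enclosing it between
two Poisson processes. Still for constant $g$, the optimal rate for $\theta(f)$
when $f$ is $\alpha$-H\"older is $n^{-(\alpha+d/2)/(\alpha+d)}$; see
\cite{KT,Gay,RS}, and \cite{BR,APR} for convex and smooth sets. Such
corrections break down without uniformity \cite[Remark~2]{APR}.
Gayraud~\cite{Gay} allows an unknown density, for which she substitutes a kernel
estimate (we rely on the account in \cite[Section~5]{APR}). We know of no
published result giving the optimal rate when $g$ is too rough for the uniform
rate to survive. We obtain it here for every regularity of $g$.

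Fix $0<\alpha\le1$, $\beta>0$, $L>0$ and $R>1$, and let $|x|$ be the maximum
norm. The $C^s$ norm of a function of one variable is the largest of the sup
norms of its derivatives of orders $0,\dots,m=\lceil s\rceil-1$ and of the
$(s-m)$-H\"older constant of the last one. For $g$ defined on $\RR^{d+1}$, let
$\|g\|_\beta$ be the supremum of its $C^\beta$ norms on vertical lines and of its
$C^{\alpha\beta}$ norms on lines parallel to a horizontal axis. The model is
\begin{equation}\label{model}
1\le f\le2,\qquad |f(x)-f(x')|\le L|x-x'|^\alpha,\qquad
g\ge1/R,\qquad\|g\|_\beta\le R.
\end{equation}
For $\beta\le1$, this is the regularity inherited by a density which is a
$\beta$-H\"older function of $x$ and of the depth $f(x)-y$; if moreover
$\alpha=1$, it is the ordinary H\"older condition. The minimax risk is
\[
{\mathcal R}_n=\inf_{\hat\theta}\ \sup_{(f,g)}\
\bigl(\EE(\hat\theta-\theta(f))^2\bigr)^{1/2},
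\]
where $(f,g)$ ranges over (\ref{model}) and $\hat\theta$ may depend on
$\alpha,\beta,L,R$.

Divide $[0,1]^d$ into cubes $I_r$ of side $h\asymp n^{-1/(\alpha+d)}$, and put
\[
Q=1+d/\alpha,\qquad \tau=h^\alpha\asymp n^{-1/Q}.
\]
From the sample we extract a Poisson process $\Pi_0$ of mean size $N\asymp n$.
Let $U_r$ be its largest ordinate over $I_r$, or $0$ if there is none, and let
$V_r=\max(U_r-L\tau,1/2)$. Then $V_r\le f$ on $I_r$. Our estimate has the form
\begin{equation}\label{est}
\hat\theta_n=\sum_r\Bigl(V_r\int_{I_r}K+\frac1N
\sum_{(X,Y)\in\Pi_0}\un\{X\in I_r,\ Y>V_r\}\,K(X)\,\hat W(X,Y)\Bigr).
\end{equation}
With a known constant in place of $\hat W$, this is essentially the block
estimate of Rei\ss\ and Selk~\cite{RS}. Our weight $\hat W$ stands for the
reciprocal of the density. It is built in Section~\ref{proofs} from the rare
clusters of points whose mutual distances are far below the typical spacing.

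With the convention $0^0=1$, let $\gamma$ be the unique positive solution of
\begin{equation}\label{gam}
2(1+\beta)\gamma+Q\sum_{m\ge0}\bigl(\gamma(1-\beta)_+^m-1\bigr)_+=Q+1.
\end{equation}

\begin{Theo}\label{main}
Let $d\ge1$, $0<\alpha\le1$ and $\beta>0$, and set
\begin{equation}\label{rho}
\rho=\frac{(1+\beta)\gamma}{Q}
=\min_{j\ge0}\ \frac{(1+\beta)(1+j+1/Q)}
{2(1+\beta)+Q\sum_{m=0}^{j-1}(1-\beta)_+^m}.
\end{equation}
In the model (\ref{model}) there is a constant $C$ such that, for every
$\varepsilon>0$ and all large $n$,
\[
n^{-\rho-\varepsilon}\le{\mathcal R}_n\le(\log n)^C\,n^{-\rho}.
\]
The exponent $\rho$ equals $(\alpha+d/2)/(\alpha+d)$ if and only if
$\beta\ge d/(2\alpha)$, and it tends to $\alpha/(\alpha+d)$ as $\beta\to0$. Every
integer $j\ge0$ is the unique minimizer in (\ref{rho}) on some open interval of
values of $\beta$.
\end{Theo}

For a Lipschitz frontier in the plane ($d=\alpha=1$), the first three regimes are
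\[
\rho=\frac34\ \ \Bigl(\beta\ge\frac12\Bigr),\qquad
\rho=\frac{5(1+\beta)}{4(2+\beta)}\ \ \Bigl(\frac17\le\beta\le\frac12\Bigr),\qquad
\rho=\frac{7(1+\beta)}{12}\ \ \Bigl(1-\sqrt{\tfrac67}\le\beta\le\frac17\Bigr).
\]
Treating $g$ as constant at the scale $\tau$ of the gap leaves a bias bound of
order $\tau^{1+\beta}$. For $\beta<d/(2\alpha)$ we have $\gamma>1$, so this natural
rate is never the optimal one. In the other direction, let $\beta\to0$: if one
only knows that $1/R\le g\le R$, no correction improves the exponent
$\alpha/(\alpha+d)$ of the uncorrected extreme values.

Equation (\ref{gam}) can be read as follows. An oscillation of $g$ at scale $s$
has size $s^\beta$. It averages out except within distance $s$ of the frontier,
and so causes a bias $s^{1+\beta}$. To reach $s=\tau^\gamma$, one uses pairs of points
at this distance. This creates a quadratic error, which is corrected by a third
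point at distance $\tau^{\gamma(1-\beta)}$. A fourth point follows at distance
$\tau^{\gamma(1-\beta)^2}$, and so on until the distance exceeds $\tau$. Each point
required at distance $s$ multiplies the variance $\tau^{Q+1}$ of the uniform case
by $(\tau/s)^Q$, and (\ref{gam}) equates the result with the squared bias.

Bias correction by statistics of increasing order is in the spirit of Robins, Li,
Tchetgen and van der Vaart~\cite{RLTV}. The lower bound starts from a duality
argument of the kind developed by Polyanskiy and Wu~\cite{PW}, and uses Markov's
inequality for polynomials in the manner of Nisan and Szegedy~\cite{NS}. Each
bound is reduced to Poisson processes by one half of the sandwich of~\cite{GJ}.

\section{Proofs}\label{proofs}

Throughout, $n$ is large, and $\lesssim$ denotes an inequality up to a constant
independent of $n$, $f$ and $g$. We use the distance defined by
$\|(x,y)\|=\max(|x|^\alpha,|y|)$. A ball of radius $s$ is a box of volume
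$\asymp s^Q$. Let $G$ be the value of the sum in (\ref{gam}), let $j$ be the
number of its nonzero terms, and put $\Gamma=(1+\beta)\gamma$. Thus
\begin{equation}\label{bal}
2\Gamma=Q+1-QG,\qquad\tau^\Gamma\asymp n^{-\rho},
\end{equation}
and $j\ge1$ if and only if $\beta<d/(2\alpha)$. With real numbers
$\gamma_1,\gamma_2,\dots$ we associate
\[
\Lambda_m=\gamma_m+\beta\gamma_1+\beta(\gamma_1+\dots+\gamma_{m-1}).
\]
The upper and the lower bound both lead to these linear forms. The first lemma
is the reason why they match.

\begin{Lemma}\label{LP}
(i) One has $\gamma<2$. If $j\ge2$, then $j\beta<1$.

(ii) If $j\ge1$ and $\Lambda_m\ge\Gamma$ for all $m\le j$, then
$\sum_{m\le j}(\gamma_m-1)\ge G$.

(iii) If $\beta<1$, $\gamma_1\ge1$ and $\Lambda_m\le\Gamma$ for all $m\le q$, then
$\sum_{m\le q}(\gamma_m-1)\le G$.
\end{Lemma}

\begin{proof}
By (\ref{gam}), $2\gamma+Q(\gamma-1)\le Q+1$, so $\gamma<2$. If $j\ge2$, then $\beta<1$
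and $(1-\beta)^{j-1}>1/\gamma>1/2\ge(1-1/j)^{j-1}$. This proves (i).

Let $\epsilon_m=\sum_{l\le m}(\gamma_l-\gamma(1-\beta)^{l-1})$. A direct computation gives
\[
\Lambda_1-\Gamma=(1+\beta)\epsilon_1,\qquad
\Lambda_m-\Gamma=(\epsilon_m+\epsilon_1)-(1-\beta)(\epsilon_{m-1}+\epsilon_1)\quad(m\ge2).
\]
In case (ii) it follows that $\epsilon_1\ge0$ and
$\epsilon_j\ge(2(1-\beta)^{j-1}-1)\epsilon_1\ge0$, which is the claim. In case (iii) it
follows that $-1\le\epsilon_1\le0$ and
\[
\epsilon_q\le(1-2(1-\beta)^{q-1})|\epsilon_1|\le(1-\gamma(1-\beta)^{q-1})_+.
\]
Adding $\sum_{m\le q}(\gamma(1-\beta)^{m-1}-1)$ to the right side gives at most $G$.
\end{proof}

We begin with the upper bound. Split $K$ into its restrictions to $2^d$ cubes of
side $1/2$. By reflection, it suffices to treat a weight which is Lipschitz on
$[0,1/2]^d$ and zero elsewhere. We take $1/h$ to be an even integer. After
enlarging $R$, we may suppose that $\int_Dg=1$. A crude preliminary estimate of
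$g$ will be enough. Put $\beta_0=\min(\beta,1)/6$.

\begin{Lemma}\label{pilot}
From the first half of the sample one can compute $g_0\ge1/R$ with
$\|g_0\|_\beta\le R$ such that $\sup_D|g-g_0|\lesssim\tau^{\beta_0}$ with probability
$1-O(n^{-2})$.
\end{Lemma}

\begin{proof}
By the Vapnik--Chervonenkis inequality, with the stated probability the
empirical and true masses of every box parallel to the axes differ by at most
$n^{-1/3}$. Fix a countable $L^1$-dense family of densities of the model. Let
$(f_0,g_0)$ be its first member whose masses on boxes are within $2n^{-1/3}$ of
the empirical ones, or any member if there is none. On the above event, the two
laws differ by at most $3n^{-1/3}$ on boxes.

Let $s=n^{-1/(6Q)}\asymp\tau^{1/6}$. No box of volume $\asymp s^Q=n^{-1/6}$ can
lie between the graphs of $f$ and $f_0$, so $\|f-f_0\|_\infty\lesssim s$. Every
point of $D$ is therefore within $O(s)$ of a box of diameter $O(s)$ and volume
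$\asymp s^Q$ contained in both supports. The averages of $g$ and $g_0$ on this box
differ by $O(n^{-1/6})$. Both functions vary by $O(s^{\min(\beta,1)})$ over a
distance $O(s)$.
\end{proof}

Let $M=\lceil\Gamma/\beta_0\rceil$ and $N=n/(4M+4)$. Extend the second half of the
sample to an infinite sequence, and cut from it $M+1$ consecutive blocks with
independent Poisson sizes of mean $N$. They are independent Poisson processes
$\Pi_0,\dots,\Pi_M$ with intensity $Ng\un_D$. Except with exponentially small
probability, they use only observed points. The final estimate can be truncated
to the bounded range of $\theta$, and $\rho<1$, so events of probability
$O(n^{-2})$ may be ignored. We therefore regard the $\Pi_i$ as observed and
$g_0$ as fixed, with
\[
u=1-g/g_0,\qquad\|u\|_\beta\lesssim1,\qquad\sup_D|u|\lesssim\tau^{\beta_0}.
\]

Let $\varphi$ be supported in $[0,1]^d\times[-L-1,-L]$ and be a product of smooth
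functions of one variable, each with integral one and with vanishing moments of
orders $1,\dots,\lceil\beta\rceil$. Put
$\varphi_s(x,y)=s^{-Q}\varphi(x/s^{1/\alpha},y/s)$. The scales $s,t$ below range over
$\{\tau,\tau/2,\tau/4,\dots\}$. Define
\[
\psi_\tau=\varphi_\tau,\qquad\psi_s=\varphi_s-\varphi_{2s}\ \ (s<\tau),\qquad
\Delta_sv(z)=\int\psi_s(w)v(z+w)\,dw,\qquad u_s=\Delta_su.
\]
A vector $(x,y)$ in the support of $\psi_s$ has length $O(s)$, has $x$ in the
positive orthant, and satisfies $y\le-L|x|^\alpha$. Hence a bounded number of such
steps, started in $D'=D\cap([0,1/2]^d\times[1/2,2])$, never leaves $D$.

For a word $a=(s_1,t_1,\dots,s_m,t_m)$ of $m$ pairs, let $a^-$ be the word
without its last pair. Define
\[
\Phi_\varnothing=1,\qquad\Phi_a=\Delta_{t_m}(u_{s_m}\Phi_{a^-}),\qquad
b(a)=t_m\prod_{i=1}^mA(s_i)\Bigl(1\wedge\frac{t_{i-1}}{s_i\wedge t_i}\Bigr)^{\beta'}.
\]
Here $t_0=\tau$, $A(\tau)=\tau^{\beta_0}$, $A(s)=s^\beta$ for $s<\tau$, and
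$\beta'=\beta\un\{\beta<1\}$. Let $\mathcal A$ consist of the empty word and of the
words all of whose nonempty prefixes satisfy $b\ge\tau^\Gamma$. These words have at
most $M$ pairs. Each pair satisfies $t_iA(s_i)\ge\tau^\Gamma$, so that
$\#\mathcal A\lesssim(\log n)^{2M}$.

Let $\hat\Phi_a$ be defined like $\Phi_a$, with $u_{s_i}(z)$ replaced at step $i$ by
\[
\int\psi_{s_i}(z'-z)\,\hat u_i(dz'),\qquad
\hat u_i(dz')=dz'-\frac{\Pi_i(dz')}{Ng_0(z')}.
\]
The measures $\hat u_i$ are independent, with mean $u(z')dz'$ on $D$. Thus
$\EE\hat\Phi_a=\Phi_a$ on $D'$. The weight in (\ref{est}) is
\[
\hat W=\frac1{g_0}\sum_{a\in\mathcal A}\hat\Phi_a,
\]
a truncated estimate of the series $1/g=g_0^{-1}\sum_mu^m$. The next two lemmas
control the bias and the variance.

\begin{Lemma}\label{bias}
One has $|\EE\hat\theta_n-\theta(f)|\lesssim(\log n)^{2M+2}\tau^\Gamma$.
\end{Lemma}

\begin{proof}
For $x\in I_r$ put $\mu(x,y)=K(x)\un\{y\le f(x)\}\PP(V_r<y)$, and let $\mu=0$
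elsewhere. Adding the point $(x,y)$ to $\Pi_0$ does not change the event
$\{V_r<y\}$. Mecke's formula therefore gives
\begin{equation}\label{mecke}
\theta(f)-\EE\hat\theta_n=\Bigl\langle\mu,\ 1-(1-u)\sum_{a\in\mathcal A}\Phi_a\Bigr\rangle.
\end{equation}
Since $\PP(\min_{I_r}f-U_r>y)\le\exp(-Nh^dy/R)$ and $Nh^d\asymp1/\tau$,
\begin{equation}\label{gap}
\EE\bigl(\max_{I_r}f-V_r\bigr)^2\lesssim\tau^2.
\end{equation}
For an integrable function $v$, set
\[
[v]_t=\sup_{\|w\|\le t}\|v(\cdot+w)-v\|_{L^1}+\frac t\tau\|v\|_{L^1}.
\]
We claim that $[\mu]_t\lesssim t$. By (\ref{gap}), $\int|\mu(x,y)|dy\lesssim\tau$.
Each $\mu(x,\cdot)$ has total variation at most $2\|K\|_\infty$, which handles
vertical shifts. A horizontal shift within one $I_r$ changes $f$ and $K$ by
$O(t)$. Finally, the $x$ which are shifted across a face of some $I_r$ have
measure $O(t^{1/\alpha}/h)=O(t/\tau)$.

Taylor's formula, applied to one coordinate at a time, gives
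$|u_s|\lesssim A(s)$ for $s<\tau$. The same bound holds for $s=\tau$ at all points
used in computing $\Phi_a$ on $D'$, for words of at most $M+1$ pairs. By
truncating $u_\tau$ elsewhere, we may assume that it holds everywhere.

For $\|w\|\le s$, the kernel $\psi_s(\cdot+w)-\psi_s$ has integral zero, $L^1$ norm
$O(\|w\|/s)$ and support in a ball of radius $O(s)$. If $\beta<1$, this implies
$|u_s(z+w)-u_s(z)|\lesssim A(s)\|w\|/s$. Together with $\int\psi_t=0$ for $t<\tau$,
it also shows that the adjoint of $\Delta_t$ satisfies
\[
\|\Delta_t^*v\|_{L^1}\lesssim[v]_t,\qquad
\|\Delta_t^*v(\cdot+w)-\Delta_t^*v\|_{L^1}\lesssim\frac{\|w\|}t[v]_t.
\]
Consequently, for all scales $s,t,t'$,
\[
[u_s\Delta_t^*v]_{t'}\lesssim A(s)\Bigl(1\wedge\frac{t'}{s\wedge t}\Bigr)^{\beta'}[v]_t.
\]
Iterating $\langle v,\Phi_a\rangle=\langle u_{s_m}\Delta_{t_m}^*v,\Phi_{a^-}\rangle$, we obtain
$|\langle\mu,\Phi_a\rangle|\lesssim b(a)$ for nonempty words of at most $M+1$ pairs.

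Now $\sum_{s,t}\langle\mu,\Phi_{(a,s,t)}\rangle=\langle\mu,u\Phi_a\rangle$, and the series
converges absolutely. So (\ref{mecke}) is the sum of
$\langle\mu,\Phi_{(a,s,t)}\rangle$ over $a\in\mathcal A$ and $(a,s,t)\notin\mathcal A$. The
contribution of each $a$ is at most of order
$\sum_{s,t}\min(\tau^\Gamma,tA(s))\lesssim\tau^\Gamma(\log n)^2$.
\end{proof}

\begin{Lemma}\label{var}
For $a\in\mathcal A$ and $z\in D'$, one has $\EE\hat\Phi_a(z)^2\lesssim\tau^{-QG}$.
\end{Lemma}

\begin{proof}
We can write
$\hat\Phi_a(z)=\int\kappa_a(z_1-z,\dots,z_m-z)\prod_i\hat u_i(dz_i)$, where
$\kappa_\varnothing=1$ and
\[
\kappa_a(w_1,\dots,w_m)=\int\psi_{t_m}(w)\,\psi_{s_m}(w_m-w)\,
\kappa_{a^-}(w_1-w,\dots,w_{m-1}-w)\,dw.
\]
By induction, $\|\kappa_a\|_{L^1}\lesssim1$ and
$\|\kappa_a\|_\infty\lesssim\prod_i(s_i\vee t_i)^{-Q}$. If $v$ is supported in $D$ and
in a ball of radius $O(\tau)$, then
\[
\EE\Bigl(\int v\,d\hat u_i\Bigr)^2=\Bigl(\int vu\Bigr)^2+\frac1N\int\frac{v^2g}{g_0^2}
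\lesssim\tau^Q\|v\|_{L^2}^2.
\]
Applying this to each variable in turn gives
\[
\EE\hat\Phi_a(z)^2\lesssim\tau^{Qm}\|\kappa_a\|_{L^2}^2\lesssim
\prod_i\Bigl(\frac{\tau}{s_i\vee t_i}\Bigr)^Q.
\]
Write those $s_i\vee t_i$ which are smaller than $\tau$ as
$\tau^{\gamma_1},\dots,\tau^{\gamma_q}$, with $\gamma_1\ge\dots\ge\gamma_q>1$. It remains to
prove that $\sum_l(\gamma_l-1)\le G$. We may assume $q\ge1$.

Suppose that $\beta<1$. Put $B_i=(s_i\vee t_i)^\beta$ if $s_i\vee t_i<\tau$, and
$B_i=1$ otherwise. Then
\[
A(s_i)\Bigl(1\wedge\frac{t_{i-1}}{s_i\wedge t_i}\Bigr)^\beta
\le B_i\Bigl(1\wedge\frac{t_{i-1}}{t_i}\Bigr)^\beta.
\]
This is clear if $s_i\ge t_i$. If $s_i<t_i$, the left side is
$(s_i\wedge t_{i-1})^\beta\le(t_i\wedge t_{i-1})^\beta$, and $t_i^\beta\le B_i$.
Given $l\le q$, let $p$ be the last of the positions in $a$ of
$\gamma_1,\dots,\gamma_l$, and let $p'\le p$ be the position of $\gamma_1$. We have
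$t_p\le\tau^{\gamma_l}$, $t_{p'}\le\tau^{\gamma_1}$ and
$\prod_{i\le p}(1\wedge t_{i-1}/t_i)\le t_{p'}/t_p$. The prefix with $p$ pairs
therefore yields
\[
\tau^\Gamma\le t_p^{1-\beta}\,t_{p'}^\beta\,\tau^{\beta(\gamma_1+\dots+\gamma_l)}\le\tau^{\Lambda_l},
\]
and Lemma~\ref{LP}(iii) applies.

Suppose that $\beta\ge1$. The same prefix with $l=q$ yields
$\gamma_q+\beta\sum_l\gamma_l\le(1+\beta)\gamma$. If $q=1$, then $\gamma_1\le\gamma$. If $q\ge2$,
then $\sum_l\gamma_l\le\gamma+1$, because $\gamma-\gamma_q<1\le\beta$. In both cases
$\sum_l(\gamma_l-1)\le\gamma-1\le G$.
\end{proof}

These two lemmas give the upper bound.

\begin{Prop}\label{upper}
For some constant $C$, one has ${\mathcal R}_n\le(\log n)^Cn^{-\rho}$.
\end{Prop}

\begin{proof}
Given $U_r$, the number of points of $\Pi_0$ over $I_r$ and above $V_r$ is at most
one plus a Poisson variable of bounded mean. Moreover $\hat W$ is independent
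of $\Pi_0$. By (\ref{gap}), Lemma~\ref{var} and the Cauchy--Schwarz inequality,
each summand of (\ref{est}) has variance
$\lesssim N^{-2}(\#\mathcal A)^2\tau^{-QG}$. It depends only on points within
horizontal distance $O(h)$ of $I_r$, and so is independent of all but a bounded
number of the other summands. Since $h^{-d}N^{-2}\asymp\tau^{Q+1}$, relation
(\ref{bal}) gives $\mathrm{Var}\,\hat\theta_n\lesssim(\log n)^{4M}\tau^{2\Gamma}$. We
conclude with Lemma~\ref{bias}.
\end{proof}

We turn to the lower bound, with the original $K$ and $R$, and with $g$ no longer
normalized. Now let $N=2Rn$. A Poisson process with intensity $Ng\un_D$ has mean
size at least $2n$. Except with exponentially small probability, it contains an
$n$-sample of the required law. It is thus enough to bound the risk from below
for this process.

Define $h$ by $Nh^{\alpha+d}=1$, and keep $\tau=h^\alpha$. Changing the sign of $K$ if
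necessary, choose $k\asymp\tau^{1-Q}$ disjoint cubes $x_r+h(0,1)^d$ on which $K$
exceeds a fixed positive constant. We modify $f=2$ and $g=1$ separately over each
cube, in the coordinates $(x,y)\mapsto(x_r+hx,2+\tau y)$. A \emph{local
parameter} is a pair $(F,v)$ such that:
\begin{itemize}
\item $F$ has values in $[0,1/2]$, compact support in $(0,1)^d$ and
$\alpha$-H\"older constant at most $L$;
\item $v$ has compact support in $(0,1)^d\times(-1,\infty)$ and
$\|v\|_\beta\le c_1\tau^\beta$.
\end{itemize}
Set $f=2-\tau F$ and $g=1+v$ over each cube. If the constant $c_1$ is small, every
choice of the $k$ local parameters satisfies (\ref{model}).

The informative observations are $k$ independent Poisson processes on
$B=[0,1]^d\times[-1,0]$, each with its own intensity
$\lambda=(1+v)\un\{y\le-F(x)\}$. The target is $\theta(2)+N^{-1}\sum_r\Psi_r$, where
\[
\Psi_r(\lambda)=-\int K(x_r+hx)F(x)\,dx.
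\]
We write $\EE_\lambda$ for the expectation in one cell. Thus $\EE_1$ corresponds to
$F=0$ and $v=0$. The next lemma reduces the problem to a single cell.

\begin{Lemma}\label{dual}
Let $\delta\sqrt k\to\infty$. Suppose that in no cell $r$ is there a statistic $T$ with
\begin{equation}\label{T}
\EE_1T^2\le k\delta^2,\qquad
|\EE_\lambda T-\Psi_r(\lambda)|\le\delta\quad\hbox{for all local parameters.}
\end{equation}
Then the minimax risk for the Poisson process is $\gtrsim\tau\delta$.
\end{Lemma}

\begin{proof}
Fix $r$. Let $p_\lambda$ be the likelihood ratio with respect to intensity one; it
belongs to $L^2$ of that law. Balls of $L^2$ are weakly compact, so finitely many
parameters $\lambda_i$ already make (\ref{T}) impossible. Separation in finite
dimension provides real numbers $\sigma_i$ with
\[
\sum\sigma_i\Psi_r(\lambda_i)>\delta\sum|\sigma_i|+\delta\sqrt k\,\Bigl\|\sum\sigma_ip_{\lambda_i}\Bigr\|_{L^2}.
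\]
Add the weight $-\sum\sigma_i$ at $\lambda=1$. The left side is unchanged, the $L^2$ norm
does not increase, and $\sum|\sigma_i|$ is at most doubled. After rescaling,
\[
\sum\sigma_i=0,\quad\sum\sigma_i\Psi_r(\lambda_i)=\frac\delta4,\quad
\sum|\sigma_i|\le\frac12,\quad
\Bigl\|\sum\sigma_ip_{\lambda_i}\Bigr\|_{L^2}\le\frac1{4\sqrt k}.
\]
Complete the positive and negative parts of $\sigma$ to two priors by adding the
same mass, at least $3/4$, at $\lambda=1$. The $\chi^2$ divergence between the two
mixtures is at most $1/(12k)$. For the product priors over all cells it is at
most $e^{1/12}-1$, so the total variation distance is below $1/2$. The prior
means of $\sum_r\Psi_r$ differ by $k\delta/4$, and its standard deviations are
$O(\sqrt k)=o(k\delta)$. An estimate of $\theta(f)$ with risk below a small multiple
of $k\delta/N\asymp\tau\delta$ would thus give a test between the mixtures with total
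error probability below $1/2$, which is impossible.
\end{proof}

From now until the end of Proposition~\ref{lower}, we assume that
$\beta<d/(2\alpha)$. Fix $0<\eta<\beta$, on which constants may depend, and put
\[
\Gamma'=\Gamma+(j+3+\beta)\eta,\qquad\delta=\tau^{\Gamma'-1}.
\]
By (\ref{bal}),
\begin{equation}\label{dk}
\delta\sqrt k\asymp\tau^{\Gamma'-\Gamma-QG/2},
\end{equation}
and we take $\eta$ small enough for this to tend to infinity. We suppose that $T$
satisfies (\ref{T}) in some cell, drop the index $r$, and seek a contradiction.
The sign $\preceq$ means $\lesssim$ up to a power of $\log n$.

We use the Fock space representation \cite[Theorem~18.6]{LP}. If $T_q$ is the mean,
under intensity one, of the $q$th difference operator applied to $T$, then
$\EE_1TT'=\sum_{q\ge0}\langle T_q,T'_q\rangle/q!$ for square integrable $T,T'$. For
$T'=p_\lambda$ one has $T'_q=(\lambda-1)^{\otimes q}$. Hence
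\[
\sum_q\frac{\|T_q\|_{L^2}^2}{q!}\le k\delta^2,\qquad
\EE_\lambda T=\sum_q\frac{\langle T_q,(\lambda-1)^{\otimes q}\rangle}{q!}.
\]
Let $P(\lambda)$ be the last series truncated at degree $\nu=\lceil\log n\rceil$. As
$|\lambda-1|\le1$, the omitted part is at most
$\delta\sqrt k\,(\sum_{q>\nu}1/q!)^{1/2}\le\delta$. So, for all local parameters,
\begin{equation}\label{P}
|P(\lambda)-\Psi(\lambda)|\le2\delta.
\end{equation}
Put $M_q(z)=\sum_{p\ge0}\frac1{p!}\int_{B^p}|T_{q+p}(z,z')|\,dz'$ for $z\in B^q$. For
any function $\lambda$ with values in $[0,1]$, the derivatives of $P$ satisfy
\begin{equation}\label{env}
\bigl|P^{(q)}(\lambda)[v_1,\dots,v_q]\bigr|\le\langle M_q,|v_1|\otimes\dots\otimes|v_q|\rangle,
\qquad\|M_q\|_{L^2}\le\delta\sqrt k\sum_p\frac{\sqrt{(q+p)!}}{p!}.
\end{equation}
The last series is a finite constant for each $q$.

We test $P$ on frontiers with nested dents. Let $r_l=\tau^{\eta l}$ and
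$w_l=r_l^{1/\alpha}$. Let $I\ge1$ be the largest integer with $1+\eta I\le\Gamma'-\eta$, so
that $\delta\le\tau^\eta r_I$. For $0\le l\le I$, take independent random variables
$\xi_l$ and $\zeta_l$. The $\xi_l$ have a smooth density $\pi$ supported in
$[c_2,2c_2]$, where $c_2>0$ is a small constant. The $\zeta_l$ have a fixed smooth
density supported in $[-1/16,1/16]^d$.

Build a tree with levels $0,\dots,I$. The root sits at the centre of $[0,1]^d$. The
children of a node $c$ of level $l$ and position $x_c$ sit at
\[
x_c+w_l\zeta_l+w_{l+1}a,\qquad a\in{\mathbb Z}^d,\quad|a|\le1/(16w_1).
\]
The cube of $c$ is $x_c+w_l(-1/2,1/2)^d$. The cubes of its children are disjoint
and lie in $x_c+w_l[-1/4,1/4]^d$. There are $\asymp w_I^{-d}$ leaves. We write
$c[l]$ for the node of level $l$ on the path from the root to $c$.

Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $(-1/2,1/2)^d$
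and equal to one on $[-1/4,1/4]^d$. For $c$ of level $l$, define
\[
F_c(x)=r_l\xi_l\,\chi\Bigl(\frac{x-x_c}{w_l}\Bigr),\qquad H_l=\sum_{i<l}r_i\xi_i,\qquad
e_c(x,y)=\un\{-H_l-F_c(x)<y\le-H_l\}.
\]
Each dent is thus dug in the flat bottom of its parent. Consider any set of nodes
which contains the ancestors of its members. If $c_2$ is small, the sum
$F=\sum F_c$ over this set is admissible, and $\un\{y\le-F\}=1-\sum e_c$ on $B$. In
particular,
\[
\lambda_{c,l}=1-\sum_{i<l}e_{c[i]}
\]
is the intensity of a local parameter. The following lemma shows that the
allowance $2\delta$ in (\ref{P}) has to be shared between all the branches.

\begin{Lemma}\label{loc}
For all values of the $\xi_l$ and $\zeta_l$, the following hold.

(i) $\displaystyle\sum_{c\ {\rm leaf}}\bigl(P(\lambda_{c,I})-P(\lambda_{c,I+1})\bigr)\gtrsim r_I$.

(ii) Let $1\le q\le j$ and $I\ge l_1\ge\dots\ge l_q\ge l\ge0$. For $m\le q$ and each
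node $c$ of level $l_m$, let $v_{m,c}$ be a complex function with
$\|v_{m,c}\|_\beta\le a_m$, compactly supported in the product of the cube of $c$
and $(-1,\infty)$. Write $\bar v=v\un\{y\le-H_l\}$. Then
\[
\Bigl|\sum_{c\ {\rm of\ level}\ l_1}
P^{(q)}(\lambda_{c,l})[\bar v_{1,c[l_1]},\dots,\bar v_{q,c[l_q]}]\Bigr|
\preceq\delta\prod_{m=1}^q\frac{a_m}{\tau^\beta}.
\]
\end{Lemma}

\begin{proof}
Keep the levels up to some $J$. Open the nodes independently, with probability
$p_i$ at level $i$. Call a node active if it and all its ancestors are open. Let
$\Theta$ be a polynomial of degree at most $\nu$ in the indicators of activity. The
expectation of a monomial is $\prod_ip_i^{n_i}$, where $n_i\le\nu$ counts the nodes
of level $i$ among its nodes and their ancestors. This equals $p_0\cdots p_J$
exactly when the monomial involves one node of level $J$, and otherwise only
ancestors of that node. The coefficient of $p_0\cdots p_J$ in $\EE\Theta$ is therefore
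\begin{equation}\label{coef}
\sum_{c\ {\rm of\ level}\ J}
\bigl(\Theta(\{c[0],\dots,c[J]\})-\Theta(\{c[0],\dots,c[J-1]\})\bigr),
\end{equation}
where the argument of $\Theta$ is the active set. By Markov's inequality, a
polynomial of degree at most $\nu$ bounded by one on $[0,1]$ has a linear
coefficient of modulus at most $2\nu^2$. We apply it to each variable in turn.

For (i), take $J=I$, dig the dents of the active nodes, and let $\Theta=P-\Psi$. By
(\ref{P}), the sum (\ref{coef}) is $\preceq\delta$ in modulus, hence $o(r_I)$. On the
other hand, $\Psi(\lambda_{c,I})-\Psi(\lambda_{c,I+1})\gtrsim r_Iw_I^d$ for every leaf.

For (ii), we may assume by multilinearity that the functions are real. Take
$J=l_1$ and dig only the dents of the active nodes of level less than $l$. Put
\[
v=\sum_{m=1}^qs_m\frac{c_1\tau^\beta}{2qa_m}\sum_{c\ {\rm active\ of\ level}\ l_m}v_{m,c},
\qquad0\le s_m\le1.
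\]
The supports in each inner sum are disjoint, so this defines a local parameter.
Over the cube of an active node of level at least $l$ we have $F=H_l$. Hence
$\lambda=1-\sum e_c+\bar v$, the sum being over the dug dents, and $\lambda$ is affine in
the indicators. For $\Theta=P-\Psi$, the expectation $\EE\Theta$ is bounded by $2\delta$
and has degree at most $\nu$ in each $p_i$ and each $s_m$. Its coefficient of
$p_0\cdots p_Js_1\cdots s_q$ is thus $\preceq\delta$ in modulus. Neither $\Psi$ nor the
subtracted terms in (\ref{coef}) depend on $s_1$. So this coefficient is the sum
in (ii) multiplied by $\prod_mc_1\tau^\beta/(2qa_m)$.
\end{proof}

We shall expand the sum in (i) by filling the dents one after another. For
levels $I=l_1\ge\dots\ge l_q\ge l_{q+1}\ge0$, this produces the quantities
\[
S(l_1,\dots,l_q;l_{q+1})=\EE\sum_{c\ {\rm leaf}}
P^{(q)}(\lambda_{c,l_{q+1}})[e_{c[l_1]},\dots,e_{c[l_q]}],
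\]
where the expectation is over the $\xi_l$ and $\zeta_l$. We attach to the levels the
numbers $\gamma_m=1+\eta l_{m+1}$, so that $\tau^{\gamma_m}=\tau r_{l_{m+1}}$, and the
corresponding forms $\Lambda_m$. There are two bounds on $S$. The first comes from
the second moment of $T$.

\begin{Lemma}\label{b1}
For $q\le j+1$,
\[
|S(l_1,\dots,l_q;l_{q+1})|\lesssim r_I\,\delta\sqrt k\,\prod_{m=2}^qr_{l_m}^{Q/2}.
\]
This remains true if the $\lambda_{c,l_{q+1}}$ are replaced by any random functions
with values in $[0,1]$.
\end{Lemma}

\begin{proof}
Let $\kappa=\EE\sum_ce_{c[l_1]}\otimes\dots\otimes e_{c[l_q]}$. A dent of level $l$ has
volume $\asymp r_l^Q$, so $\|\kappa\|_{L^1}\lesssim r_I\prod_{m\ge2}r_{l_m}^Q$. The dents
of the leaves are disjoint, and $H_I$ has a bounded density because of $\xi_0$.
Hence
\[
\|\kappa\|_\infty\le\sup_y\PP(-H_I-2c_2r_I<y\le-H_I)\lesssim r_I.
\]
Now use (\ref{env}) and $\|\kappa\|_{L^2}^2\le\|\kappa\|_{L^1}\|\kappa\|_\infty$.
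\end{proof}

The second bound comes from the bias of $T$. It rests on the fact that dents at
random depths can be imitated by perturbations of the density.

\begin{Lemma}\label{b2}
If $q\le j$ and $l_{q+1}<l_q$, then
$|S(l_1,\dots,l_q;l_{q+1})|\preceq r_I\,\tau^{\Gamma'-\Lambda_q-(j+1)\eta}$.
\end{Lemma}

\begin{proof}
Write $l=l_{q+1}$ and $J=l_2$, so that $J=l$ when $q=1$. Let $\chi_0$ be smooth,
compactly supported in $(-1,\infty)$ and equal to one on $[-1/2,0]$. For a node $c$
of level $i\ge l$, Fourier inversion in $y$ gives
\begin{equation}\label{four}
e_c=C_0\int e^{\ii\omega H_i}\,\bar v_c^\omega\,d\omega,\qquad
v_c^\omega(x,y)=\chi_0(y)\,e^{\ii\omega y}\int_0^{F_c(x)}e^{\ii\omega t}\,dt.
\end{equation}
Here $C_0$ is the inversion constant, and the bar is the cutoff of
Lemma~\ref{loc}. The integral is the limit in $L^2(B)$ of its truncations, which
are bounded in $L^2(B)$. The estimates below are uniform in the truncation, and so
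pass to the limit by (\ref{env}).

Put $\sigma_i(\omega)=(|\omega|+1/r_i)^{-1}$. The function $v_c^\omega$ is $O(\sigma_i(\omega))$,
and its Lipschitz constant for $\|\cdot\|$ is $O(1)$. If $q\ge2$, then $\beta<1/2$ by
Lemma~\ref{LP}(i), and therefore
\[
\|v_c^\omega\|_\beta\lesssim\sigma_i(\omega)^{1-\beta}.
\]
We use this for the directions $m=2,\dots,q$.

For the first direction, group the leaves by their node $c$ of level $J$. If
$J<I$, the other directions and $\lambda_{c,l}$ do not depend on $\zeta_J$. We may then
replace the sum of the $v_{c'}^\omega$ over the leaves $c'$ below $c$ by its average
$\tilde v_c^\omega$ over $\zeta_J$. This sum is $O(\sigma_I(\omega))$, since the supports are
disjoint. The averaging is a convolution in $x$ with a smooth density at scale
$w_J$. Hence the derivatives of order $p$ of $\tilde v_c^\omega$ are
$O(\sigma_Iw_J^{-p})$ in $x$ and $O(\sigma_I(1+|\omega|)^p)$ in $y$. It follows that
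\[
\|\tilde v_c^\omega\|_\beta\lesssim\sigma_I(\omega)\,\sigma_J(\omega)^{-\beta}.
\]
If $J=I$, then $q\ge2$ and the same bound holds for $\tilde v_c^\omega=v_c^\omega$.

Cut $\{1,\dots,q\}$ into blocks of consecutive indices. A block ends at $m$ if $m=q$
or $l_m-l_{m+1}\ge2$. For such an end, put $n_m=l_{m+1}+1$ if $m<q$, and $n_q=l$.
These levels are distinct, are at least $l$, and differ from $l_1,\dots,l_q$. After
(\ref{four}) is substituted in $S$, the variable $\xi_{n_m}$ occurs only in the phase
$\exp(\ii\sum_p\omega_pH_{l_p})$. Its coefficient there is $r_{n_m}\Omega_m$, where
$\Omega_m=\omega_1+\dots+\omega_m$. We integrate these variables first, and then apply
Lemma~\ref{loc}(ii) with the levels $J,l_2,\dots,l_q$. With $\hat\pi$ the
characteristic function of $\pi$, we obtain $|S|\preceq\delta\tau^{-q\beta}{\mathcal I}$,
where
\[
{\mathcal I}=\int_{\RR^q}\sigma_I(\omega_1)\sigma_J(\omega_1)^{-\beta}
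\prod_{m=2}^q\sigma_{l_m}(\omega_m)^{1-\beta}
\prod_{m\ {\rm end}}|\hat\pi(r_{n_m}\Omega_m)|\,d\omega.
\]

We bound $\mathcal I$ block by block, from the last to the first. Consider a block
$\{m',\dots,m\}$ of size $p$, other than $\{1\}$. If it contains the index $1$, use
$\sigma_I\sigma_J^{-\beta}\le\sigma_I^{1-\beta}$. For fixed $\Omega_{m'-1}$ and $\Omega_m$, the
integral over the other frequencies of the block is a value of the convolution of
the $p$ functions $\sigma_{l_i}^{1-\beta}$. By Lemma~\ref{LP}(i), $p\beta<1$. Young's
inequality then bounds this convolution by
\[
\prod_{i=m'}^m\bigl\|\sigma_{l_i}^{1-\beta}\bigr\|_{L^{p/(p-1)}}
\lesssim\prod_{i=m'}^mr_{l_i}^{1/p-\beta}
\le r_1^{-(p-1)}\,r_{l_{m'}}\prod_{i=m'}^mr_{l_i}^{-\beta}.
\]
The last step holds because successive levels in a block differ by at most one.
Integration over $\Omega_m$ adds a factor
$O(1/r_{n_m})=O(r_1^{-1}/r_{l_{m+1}})$. The block thus contributes at most a
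constant times
\begin{equation}\label{block}
r_1^{-p}\,\frac{r_{l_{m'}}}{r_{l_{m+1}}}\prod_{i=m'}^mr_{l_i}^{-\beta}.
\end{equation}
If the first block is not $\{1\}$, then $J\ge I-1$, and its factor $r_I^{-\beta}$ is at
most $r_1^{-1}r_J^{-\beta}$. If the first block is $\{1\}$, the rapid decay of
$\hat\pi$ gives directly
\[
\int\sigma_I\sigma_J^{-\beta}|\hat\pi(r_{n_1}\omega)|\,d\omega
\lesssim r_Ir_{n_1}^{-1-\beta}\le r_1^{-2}\,\frac{r_I}{r_J}\,r_J^{-\beta},
\]
since $n_1=J$ if $q=1$, while $n_1=J+1$ and $\beta<1$ otherwise. The ratios in
(\ref{block}) telescope, and so
\[
|S|\preceq r_1^{-(q+1)}\,r_I\,\frac{\tau\delta}{\tau r_l}\,
(\tau r_J)^{-\beta}\prod_{m=2}^q(\tau r_{l_m})^{-\beta}
=r_I\,\tau^{\Gamma'-\Lambda_q-(q+1)\eta}.\qedhere
\]
\end{proof}

The key point is that the expansion can be stopped so that one of the two bounds
is small for every term.

\begin{Prop}\label{lower}
If $\beta<d/(2\alpha)$, $\eta$ is small and $\delta=\tau^{\Gamma'-1}$, then for large $n$ no
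statistic satisfies (\ref{T}), in any cell.
\end{Prop}

\begin{proof}
Suppose that one does. Take the expectation of the sum in Lemma~\ref{loc}(i), and
apply Taylor's formula to $\lambda_{c,I+1}=\lambda_{c,I}-e_c$. This gives the terms
$S(I,\dots,I;I)$ with $1,\dots,j$ directions, and an integral remainder with $j+1$
directions.

Call a term $S(l_1,\dots,l_q;l)$ \emph{stopped} if
\[
l<l_q\qquad\hbox{and}\qquad\Lambda_q\le\Gamma+(1+\beta)\eta.
\]
By Lemma~\ref{b2} and the choice of $\Gamma'$, a stopped term is $\preceq r_I\tau^\eta$ in
modulus. If a term is not stopped and $l\ge1$, we expand it again, using
$\lambda_{c,l}=\lambda_{c,l-1}-e_{c[l-1]}$. This gives the terms
\[
S(l_1,\dots,l_q,\underbrace{l-1,\dots,l-1}_{p};\,l-1),\qquad0\le p\le j-q,
\]
and a remainder with $j+1$ directions. All remainders are evaluated at functions
with values in $[0,1]$. The procedure ends with a bounded number of terms, whose
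coefficients have modulus at most one.

A final term which is not stopped is either a remainder, with levels
$l_1,\dots,l_{j+1}$, or some $S(l_1,\dots,l_q;0)$. In the second case, set
$l_{q+1}=\dots=l_{j+1}=0$. We prove by induction that $\Lambda_m\ge\Gamma$ for all $m\le j$.

Suppose that $l_{m+1}\le l_m-2$. The final term descends from
$S(l_1,\dots,l_m;l_{m+1}+1)$, which was not stopped although $l_{m+1}+1<l_m$.
Lowering its last level by one decreases its $\Lambda_m$ by at most $(1+\beta)\eta$.
Hence $\Lambda_m\ge\Gamma$.

Suppose that $l_{m+1}\ge l_m-1$. If $m=1$, the definition of $I$ gives
$\Lambda_1\ge1+\eta(I-1)>\Gamma'-3\eta\ge\Gamma$. If $m\ge2$, then
\[
\Lambda_m-\Lambda_{m-1}=\gamma_m-\gamma_{m-1}+\beta\gamma_{m-1}\ge\beta-\eta>0.
\]
This completes the induction.

By Lemma~\ref{LP}(ii), $\prod_{m=2}^{j+1}r_{l_m}\le\tau^G$. Since $r_0=1$,
Lemma~\ref{b1} and (\ref{dk}) bound the final term by $O(r_I\tau^{\Gamma'-\Gamma})$. The
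whole expansion is therefore $o(r_I)$, which contradicts Lemma~\ref{loc}(i). All
constants are the same in every cell.
\end{proof}

It remains to collect the results.

\paragraph{Proof of Theorem~\ref{main}.}
The upper bound is Proposition~\ref{upper}. If $\beta<d/(2\alpha)$,
Proposition~\ref{lower} and Lemma~\ref{dual} give
${\mathcal R}_n\gtrsim\tau^{\Gamma+(j+3+\beta)\eta}$ for every small $\eta$. This is the
lower bound.

If $\beta\ge d/(2\alpha)$, then $G=0$ and we use the classical Bayesian argument, as in
\cite[Theorem~2.6]{RS}. Take $v=0$. In each cell, choose independently and with
equal probabilities between $F=0$ and a fixed nonzero dent. With probability at
least $1/2$ the dent contains no point, and the posterior variance of $\Psi_r$ is
then bounded below. Thus
${\mathcal R}_n^2\gtrsim k/N^2\asymp\tau^{Q+1}=\tau^{2\Gamma}$.

The sum in (\ref{gam}) is the maximum over $q\ge0$ of
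$\sum_{m<q}(\gamma(1-\beta)_+^m-1)$. So $\gamma$ is the smallest of the roots of the
corresponding linear equations, which proves (\ref{rho}). The minimum is attained
at $q=j$, and only there unless some $\gamma(1-\beta)_+^m$ equals one. By (\ref{bal}),
$\rho=(Q+1)/(2Q)=(\alpha+d/2)/(\alpha+d)$ if and only if $G=0$, that is,
$\beta\ge d/(2\alpha)$.

Finally, $\gamma$ is continuous in $\beta$. As $\beta\to0$, we have $\gamma>1$ and $G$ stays
bounded, which forces $\gamma\to1$. Hence $\rho\to1/Q=\alpha/(\alpha+d)$. Moreover
$G\to(Q-1)/Q>0$ while $G\le j(\gamma-1)$, so $j\to\infty$. For
$0<\beta<\min(1,d/(2\alpha))$, the integer $j$ is the ceiling of
$\log\gamma/|\log(1-\beta)|$. This continuous function of $\beta$ tends to infinity at
the left end of the interval and to zero at the right end. It therefore lies
strictly between any two consecutive nonnegative integers on some open interval.
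The value $j=0$ is the unique minimizer for $\beta>d/(2\alpha)$.
\hfill$\square$

\end{document}
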